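# What Does an Energy Sharing Market Maker Compute?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabi, Nadkarni, Leone and Ferreira (2025) propose an Automated Market Maker (AMM) that prices locally shared energy by the ratio of supply to demand, and they compute its equilibrium from a planner's problem. We ask what governs the equilibrium when the price curve is continuous and exactly budget-balanced, and prosumers are price-takers with lossless batteries and flexible loads.

Without aggregate uncertainty, the answer is an order structure. For strictly responsive curves, equilibrium price paths form a complete lattice. For efficiently evaluable Lipschitz curves, an ascending-price procedure finds an ε-equilibrium in time polynomial in 1/ε and the size and magnitude of the data. For prescribed final battery charges and a class of curves that includes the hyperbolic one, we characterize the tariff schedules under which all equilibria are efficient.

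One weather shock changes the picture. With two days, one fair coin toss, a flat tariff and sufficiently patient prosumers, finding an approximate equilibrium is PPAD-hard. This holds for every fixed, efficiently computable Lipschitz curve whose price at balance lies strictly inside the tariff band, including the mid-market and hyperbolic rules. The planner's problem remains a linear program.

## 1 Introduction

Households with solar panels and batteries sell to the grid at a feed-in tariff and buy from it at a higher retail price. Neighbors who trade with each other can keep the difference. Fabi, Nadkarni, Leone and Ferreira (2025), henceforth FNLF, organize this trade through an AMM that needs no bids. After each session it reads total supply and demand from the meters, and it sets a selling price and a buying price from their ratio.

FNLF argue that price-taking prosumers then play a potential game whose equilibria maximize the community's net revenue from the grid. Their proof uses an axiom under which sellers receive exactly the feed-in tariff in a surplus and buyers pay exactly the retail price in a deficit. Together with exact budget balance, that axiom forces prices to jump at balance. The curves that FNLF construct are continuous. They average an internal price with a grid price, so prosumers do not face the planner's marginal costs.

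This paper asks what determines the equilibrium under such curves, and whether it can still be computed. The answer depends on the tariff schedule and, above all, on whether tomorrow's weather is known.

### 1.1 Contribution and Paper Structure

Section 2 sets out the model. Throughout, prosumers take prices as given and batteries are lossless, as in FNLF.

In the first part of the paper, Sections 3 and 4, there is no aggregate uncertainty. For strictly responsive curves, equilibrium price paths form a complete lattice (Proposition 1). For Lipschitz curves that can be evaluated exactly, an ascending-price procedure computes approximate equilibria (Proposition 2).

We then prescribe final battery charges and consider curves whose buying price falls in a surplus and whose price at balance is below retail. Efficiency is guaranteed if and only if any two sessions have either disjoint tariff bands, or the same band and the same price at balance (Proposition 3). With a flat tariff, a common strictly responsive curve and trade in every session, equilibrium prices are also unique (Proposition 4).

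In the second part, Section 5, a fair coin tossed overnight determines the second day's weather. Our main result, Proposition 5, is that approximate equilibria are then PPAD-hard to compute, even under a flat tariff. The curve is fixed in advance. It may be any efficiently computable Lipschitz curve whose price at balance is interior to the tariff band, provided the discount factor exceeds an explicit threshold.

### Related Work

**Energy Sharing Markets.** Fabi and Leloup (2026) compute approximate Nash equilibria of the FNLF mechanism for price-anticipating households, and find that these capture 83–88% of the planner's surplus. Eschenbaum and Greber (2026) study market power under constant tariffs. In their simulations, price-taking play comes close to the planner. Alahmed and Tong (2023) obtain efficiency with a different mechanism, in which the operator announces a price before consumption. We know of no earlier lattice theorem, exact tariff criterion or hardness result for the FNLF mechanism.

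**Substitutes and Lattices.** Ascending prices and price lattices are classical consequences of gross substitutes (Kelso and Crawford, 1982; Gul and Stacchetti, 1999). Galichon, Samuelson and Vernet (2022) treat set-valued supply, linking substitutability to a submodular profit function as we do. Their lattice theorem also assumes a weak law of aggregate supply. We cannot use that assumption, because the AMM's clearing condition weights supply and demand differently. Our two lemmas are standard in kind (Topkis, 1978; Fujishige, 2005). Computing equilibria from a discretized monotone map follows Etessami et al. (2020).

**Complexity of Equilibria.** PPAD-hardness is known for exchange markets with income effects (Chen, Paparas and Yannakakis, 2017) and for mean-field games with freely designed payoffs and dynamics (Yardim, Goldman and He, 2024). Here utility is quasi-linear, the price curve is fixed, and the only device is a battery. We reduce from the Pure-Circuit problem of Deligkas et al. (2022).

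## 2 The Energy Sharing Market

### 2.1 Market Definition

There are $T$ sessions. In session $t$ the grid buys at $\underline\lambda_t>0$ and sells at $\overline\lambda_t>\underline\lambda_t$. We call $(\underline\lambda_t,\overline\lambda_t)$ the **tariff band**. Given aggregate supply $s$ and demand $d$, the **scarcity** of the session is $z=d/(s+d)$.

A **curve** is a pair of continuous functions on $[0,1]$, the selling price $r_t(z)$ and the buying price $c_t(z)$, that satisfy three axioms. We drop the index $t$ when convenient.

**Axiom 1 (Individual Rationality and No-Arbitrage).** $\underline\lambda\le r\le c\le\overline\lambda$.

**Axiom 2 (Budget-Balance).** $s\,r-d\,c=\underline\lambda(s-d)^+-\overline\lambda(d-s)^+$.

**Axiom 3 (Responsiveness).** Both $r$ and $c$ are nondecreasing in $z$.

These are the forms of the axioms that the constructions of FNLF satisfy; see also Fabi and Leloup (2026, Section 3). Axiom 2 gives a common **balanced price** $\rho=r(1/2)=c(1/2)$, and

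$$
r-\underline\lambda=\frac ds\,(c-\underline\lambda)\quad(s\ge d),
\qquad
\overline\lambda-c=\frac sd\,(\overline\lambda-r)\quad(d\ge s).
\tag{1}
$$

A curve is therefore determined by $c$ in surplus and $r$ in deficit.

- The **mid-market rule** sets both equal to $(\underline\lambda+\overline\lambda)/2$.
- The **hyperbolic curve** of FNLF has $c=\underline\lambda/(1-a\,d/s)$ in surplus, where $a=1-(\underline\lambda/\overline\lambda)^{1/2}$, and $r=\rho$ in deficit.
- The **two-sided hyperbolic curve**, which we use as an example, has the same $c$ in surplus and $r=\overline\lambda-(\overline\lambda-\rho)s/d$ in deficit.

A curve is **strictly responsive** if $r$ and $c$ are strictly increasing, as Axiom 7 of FNLF asks. It is **surplus-sensitive** if $\rho<\overline\lambda$ and $c(z)<\rho$ for all $z<1/2$. The first property implies the second. The two-sided hyperbolic curve has both, the hyperbolic and logarithmic curves of FNLF have only the second, and the mid-market rule has neither.

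### 2.2 Prosumer Model

A community has $N$ prosumers, and the sessions are grouped into epochs $e$. Prosumer $n$ has generation net of baseline load $\omega_{nt}\in\mathbb R$. She chooses flexible consumption $f_{nt}\ge0$ and battery charging $k_{nt}$ subject to

$$
\sum_{t\in e}f_{nt}=\alpha_{ne},\qquad |k_{nt}|\le K_n,\qquad b_{nt}=b_{n,t-1}+k_{nt}\in[0,B_n].
$$

Her netput $x_{nt}=\omega_{nt}-f_{nt}-k_{nt}$ must satisfy $|x_{nt}|\le X_n$. Her payoff is

$$
\sum_t\big(r_t x_{nt}^+-c_t x_{nt}^-\big)+U_n(b_{nT}),
$$

where the continuation value $U_n$ is concave and piecewise linear on a closed interval of permitted final charges. We assume that every prosumer has a feasible plan. A prosumer is **closed** if her final charge is prescribed, and a community is closed if all its members are.

### 2.3 Equilibrium Concept

Given a scarcity path $z\in[0,1]^T$ and a profile of plans, write

$$
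s_t=\sum_n x_{nt}^+,\qquad d_t=\sum_n x_{nt}^-,\qquad E_t=(1-z_t)d_t-z_ts_t .
$$

Thus $E_t>0$ means that realized scarcity exceeds $z_t$.

**Definition 1 (Equilibrium).** A path $z$ and a profile of plans form an *equilibrium* if every plan is optimal at the prices $(r_t(z_t),c_t(z_t))_t$ and $E=0$. They form an *ε-equilibrium* if every payoff is within ε of optimal and $|E_t|\le\varepsilon$ for all $t$.

This is the price-taking, rational-expectations equilibrium of FNLF with deterministic aggregates. In a session without trade, any $z_t$ is allowed. An equilibrium exists by Kakutani's theorem, applied to the map that replaces plans by best responses and $z$ by the projection of $z+E$ onto $[0,1]^T$.

## 3 Equilibrium Analysis under Certainty

### 3.1 The Lattice of Equilibria

Relax the prosumer's program by letting her choose sales and purchases separately in $[0,X_n]$. Let $\Pi_n(r,c)$ be its value at arbitrary prices $(r,c)\in\mathbb R^{2T}$. When $r\le c$, the relaxation does not change the value.

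**Lemma 1 (Substitutes).** *The function $\Pi_n$ is convex and submodular.*

A higher price in one session draws supply from the others and pushes demand into them. Scarcity therefore spreads across sessions, and this gives the game an order structure.

**Proposition 1 (Lattice).** *Suppose that all curves are strictly responsive. The equilibrium paths $z$ form a nonempty complete lattice under the componentwise order. In particular, one equilibrium has the lowest buying and selling prices in every session, and one has the highest. The entry of a prosumer who never buys weakly lowers both of these paths.*

Pure consumers all prefer the lowest equilibrium, and pure producers all prefer the highest. The two can differ.

**Example 1.** Take the two-sided hyperbolic curve and two sessions with bands $(9,16)$ and $(9,25)$. Inflexible supply and demand are $(1,3)$ in the first session and $(3,2)$ in the second. One prosumer must sell 1000 units and another must buy 998, in either session.

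| Both trade in | $(r_1,c_1)$ | $(r_2,c_2)$ | Net revenue from the grid |
|---|---|---|---|
| Session 1 | $(12,\ 12)$ | $(11.18,\ 12.27)$ | $9$ |
| Session 2 | $(14.67,\ 15.56)$ | $(14.95,\ 14.97)$ | $-5$ |

In each row, the chosen session has the higher selling price and the lower buying price. Both rows are equilibria.

**Remark on Strictness.** Proposition 1 fails for the mid-market rule. A flexible buyer is indifferent between two surplus sessions with the same tariff and inflexible supply. Her possible splits give a continuum of unordered equilibria.

### 3.2 Equilibrium Computation

The next result does not need strict responsiveness. Let $Q=1+\sum_nX_n$.

**Proposition 2 (Ascending Prices).** *Suppose that the data are rational and that the curves are $L$-Lipschitz, with rational values at rational points that are computable in polynomial time. Then an ε-equilibrium can be found in time polynomial in the input length, $Q$, $L$ and $1/\varepsilon$.*

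The procedure starts at $z=0$ and raises $z_t$ wherever slightly regularized best responses produce more scarcity than $z_t$.

The proof reduces the problem to finding a fixed point of a monotone self-map of a grid $\{1,\dots,G\}^T$, where $\log G$ is polynomial in the input length and $\log(L/\varepsilon)$. A recent preprint (arXiv:2612.38252) finds such a fixed point with $(\log G)^{O(\log^2T)}$ time and evaluations. With that algorithm, the running time becomes quasipolynomial in the input length and $\log(L/\varepsilon)$.

## 4 Efficiency and the Tariff Schedule

For a closed community, the planner of FNLF maximizes

$$
W=\sum_t\Big(\underline\lambda_t(s_t-d_t)^+-\overline\lambda_t(d_t-s_t)^+\Big).
$$

We call the market **aligned** if any two sessions have either disjoint tariff bands or the same triple $(\underline\lambda,\rho,\overline\lambda)$.

**Proposition 3 (Efficiency Criterion).** *Suppose that all curves are surplus-sensitive.*

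*(a) If the market is aligned, every equilibrium of every closed community maximizes $W$.*

*(b) If it is not aligned, there is a closed community in which no equilibrium maximizes $W$.*

A closed prosumer can only move energy between sessions, one for one. Her choice therefore depends on the ranking of prices and not on their levels. Under alignment, the AMM's average prices respect the ranking of the grid's marginal prices. Part (a) adapts the reallocation argument of FNLF to this observation.

A flat tariff with a common curve is aligned. The Paris tariffs in the experiments of FNLF, with bands $(8.86,16.96)$ and $(8.86,21.46)$, are not. Surplus-sensitivity cannot be dropped from part (a): under the mid-market rule and a flat tariff, a battery earns nothing by buying in a surplus and selling in a deficit, so it may stay idle.

**Proposition 4 (Uniqueness).** *Suppose that all sessions have the same tariff and the same strictly responsive curve. If the community is closed and every equilibrium has $s_t+d_t>0$ for all $t$, then the equilibrium path $z$ is unique.*

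One consumer with positive inflexible demand in every session ensures the last hypothesis.

## 5 Equilibrium under Weather Risk

In the dynamic model of FNLF, a public weather state is drawn at the start of each epoch. We study its smallest instance.

**Definition 2 (Weather Game).** There are two days of $T$ sessions each. A fair coin, tossed and observed between the days, determines the second day's profiles. Each prosumer chooses a first-day plan and a second-day plan for each outcome. She maximizes her first-day payoff plus $\gamma$ times her expected second-day payoff. Equilibria and ε-equilibria are as in Definition 1, with one scarcity level for each of the $3T$ contingent sessions.

Equilibria exist by the argument of Section 2.3.

**Proposition 5 (Hardness).** *Fix one tariff and one Lipschitz curve for all sessions. Suppose that $\underline\lambda<\rho<\overline\lambda$ and that the prices can be computed to within $\delta$ in time polynomial in $1/\delta$. Fix a rational discount factor with*

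$$
\max\left\{\frac{\underline\lambda}{\rho},\ \frac{2\rho}{\rho+\overline\lambda}\right\}<\gamma\le1 .
\tag{2}
$$

*Then finding an ε-equilibrium of the weather game is PPAD-hard. This holds for closed communities without flexible load in which $T$, $1/\varepsilon$ and all parameters are bounded by a polynomial in $N$.*

The proposition covers the mid-market, geometric-rate, hyperbolic and logarithmic rules of FNLF. At the Paris peak tariff, $\gamma\ge0.83$ satisfies (2) for the mid-market and hyperbolic rules. It does not cover their supply-demand-ratio (SDR) rule, which has $\rho=\underline\lambda$.

**Sessions Amplify.** Consider a session in slight surplus. As it approaches balance, the spread $c-r$ closes, so the selling price moves by more than the buying price. At the same time, it takes more than one unit of supply to offset one unit of demand. A disturbance on the buying side thus reappears on the selling side, larger in both price and quantity. Every curve in Proposition 5 has this property, as a consequence of budget balance.

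**Batteries Invert.** A battery must be charged before the coin is tossed. If energy is expected to be dear under one outcome, more is stored, and energy becomes cheap under the other. Scarcity can now lower prices elsewhere, which Lemma 1 rules out under certainty. Amplification and inversion together suffice to build arbitrary circuits.

**Comparison with Certainty.** Take the two-sided hyperbolic curve on the band $(9,16)$, with $\gamma=1$ and the communities built in the proof. If the coin is revealed before the first day, Propositions 2–4 apply to each outcome. Prices are unique, equilibria are efficient, and an ε-equilibrium can be found in polynomial time. If the coin is revealed one day later, the problem is PPAD-hard.

The planner solves a linear program in both cases. Unless every problem in PPAD is solvable in polynomial time, no polynomial-time procedure turns the planner's solution into an approximate equilibrium of the weather game.

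## 6 Conclusion

Under certainty, the energy sharing AMM is well behaved because sessions are substitutes for every prosumer. Under the conditions stated above, this yields ordered equilibria, an ascending-price algorithm and an exact criterion for efficiency. Storage under weather risk removes that substitutability, and the AMM's own spread then makes equilibria PPAD-hard to find.

We leave open whether Proposition 5 extends to the SDR rule, and whether equilibria under certainty can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.

## A Two Tools

### Reallocations

**Lemma 2.** *Let $g(x)=\sum_tg_t(x_t)$, with each $g_t$ concave and piecewise linear. Suppose that a feasible netput $x$ of a closed prosumer does not maximize $g$. Then there are sessions $t,\tau$ such that lowering $x_t$ and raising $x_\tau$ by the same small amount is feasible and increases $g$ at a positive rate.*

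*Proof.* Form a network with a meter node and a battery node for each session, a load node for each epoch, and one market node. Arcs from meter $t$ carry $x_t$ to the market, $f_t$ to its load node and $k_t$ to battery $t$. An arc from battery $t$ to battery $t+1$ carries $b_t$. Plans are flows with interval bounds and fixed node balances.

Let $g(x')>g(x)$. The difference of the two plans is a circulation. It splits into simple cycles that agree with it in sign on every arc, and each cycle is a feasible direction at $x$. A cycle through the market node raises one netput and lowers another. The other cycles change no netput.

Because the signs agree, the derivative of $g$ in the direction $x'-x$ is the sum of its derivatives along the cycles. That derivative is positive by concavity, so one of the summands is positive. ∎

### Links

A **port** is the selling side or the buying side of a session. A **link of size $K$** is a closed prosumer with battery power limit $K$, connection limit $2K$ and no flexible load. Her net generation is $K$ at her selling ports, $-K$ at her buying ports, and $-3K$ in every other session. In those other sessions she is forced to import $2K$ and discharge $K$.

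Suppose that every possible history has $H$ sessions, exactly two of which contain her ports. Give her capacity $HK$, initial charge $(H-1)K$ and final charge $K$. Her only decision is then a number $k\in[-K,K]$, which she charges at the first port and discharges at the second. Every such $k$ is feasible. Her netput stays in $[0,2K]$ at a selling port and in $[-2K,0]$ at a buying port.

## B Proofs

### Proof of Lemma 1

Convexity holds because $\Pi_n$ is a maximum of affine functions. Drop the index $n$. Attach multipliers $\theta_t$, $\beta_t$ and $\nu_e$ to power balance, battery dynamics and flexible load, and let $e(t)$ be the epoch of $t$. By linear programming duality, $\Pi(r,c)$ is the minimum over $(\theta,\beta,\nu)$ of

$$
\begin{aligned}
&\sum_t\Big[X(r_t-\theta_t)^++X(\theta_t-c_t)^++\alpha_{e(t)}(\nu_{e(t)}-\theta_t)^++K|\beta_t-\theta_t|+\theta_t\omega_t\Big]\\
&\quad+B\sum_{t<T}(\beta_{t+1}-\beta_t)^++\max_b\{U(b)-\beta_Tb\}+\beta_1b_0-\sum_e\nu_e\alpha_e .
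\end{aligned}
$$

Each term is either a function of one variable or a convex function of a difference of two variables. The sum is therefore submodular in $(r,c,\theta,\beta,\nu)$. Minimizing over some of the variables preserves submodularity (Topkis, 1978). ∎

### Proof of Proposition 1

**Relaxed plans.** An optimal relaxed plan buys and sells in the same session only if $r_t=c_t$. By (1) and strict responsiveness, this requires $z_t\in\{0,\tfrac12,1\}$. In each of these cases, netting out the two trades preserves optimality and each of the conditions $E_t\ge0$ and $E_t\le0$. We may therefore work with relaxed plans.

**High and low paths.** Let $\Pi=\sum_n\Pi_n$, and let $P(z)\in\mathbb R^{2T}$ be the price vector. The optimal profiles at $z$ generate a compact convex set of vectors $E$. For $y\in\mathbb R^T$, let $H(z,y)$ be the maximum of $-y\cdot E$ over this set. By the envelope theorem,

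$$
H(z,y)=\lim_{\delta\downarrow0}\frac{\Pi(P(z)+\delta h_z(y))-\Pi(P(z))}{\delta},
\qquad h_z(y)=\big(z_ty_t,\ (1-z_t)y_t\big)_t .
$$

Call $z$ *high* if $H(z,y)\ge0$ for all $y\ge0$, and *low* if $H(z,y)\ge0$ for all $y\le0$. By separation, $z$ is high exactly when some optimal profile has $E\le0$, and low exactly when some optimal profile has $E\ge0$. Both sets of paths are therefore closed. The path $\mathbf 1$ is high and the path $\mathbf 0$ is low.

Also by separation, $z$ is an equilibrium path exactly when $H(z,y)\ge0$ for all $y$. The map $h_z$ preserves meets and joins, so $H(z,\cdot)$ is submodular by Lemma 1. Hence

$$
H(z,y)\ge H(z,y\vee0)+H(z,y\wedge0).
$$

It follows that $z$ is an equilibrium path if and only if it is both high and low.

**A comparison inequality.** Let $z\le z'$, $A=\{t:z_t=z'_t\}$ and $y\ge0$. Write $y_A$ for $y$ with the coordinates outside $A$ set to zero. We claim that

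$$
H(z,y)\ge H(z,y_{A^c})+H(z',y_A).
\tag{3}
$$

Put $P=P(z)$, $P'=P(z')$, $h_1=h_z(y_{A^c})$ and $h_2=h_z(y_A)=h_{z'}(y_A)$. Strict responsiveness gives $P+\delta h_1\le P'$ for small $\delta>0$. The meet of $P+\delta h_1+\delta h_2$ and $P'$ is then $P+\delta h_1$, and their join is $P'+\delta h_2$. By Lemma 1,

$$
\Pi(P+\delta h_1+\delta h_2)+\Pi(P')\ge\Pi(P+\delta h_1)+\Pi(P'+\delta h_2).
$$

Subtracting $\Pi(P)+\Pi(P')$, dividing by $\delta$ and passing to the limit gives (3). The same argument proves (3) for $z\ge z'$ and $y\le0$.

**Meets of high paths are high.** Let $z=z'\wedge z''$ with $z'$ and $z''$ high, and let $y\ge0$. By (3), $H(z,y)\ge H(z,y_{A^c})$. Since $z=z''$ on $A^c$, a second application gives $H(z,y_{A^c})\ge H(z'',y_{A^c})\ge0$. Symmetrically, joins of low paths are low.

**An equilibrium lies between a low path $z^-$ and a high path $z^+\ge z^-$.** Apply Kakutani's theorem as in Section 2.3, now projecting onto $[z^-,z^+]$. This gives a path $z$ and an optimal profile with $E_t\le0$ whenever $z_t<z_t^+$, and $E_t\ge0$ whenever $z_t>z_t^-$.

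Let $A=\{t:z_t=z_t^+\}$ and $y\ge0$. Then $H(z,y_{A^c})\ge-y_{A^c}\cdot E\ge0$, so (3) shows that $z$ is high. Symmetrically, $z$ is low.

**Conclusion.** Take any family of equilibrium paths. Let $z^-$ be its componentwise supremum, or $\mathbf0$ if the family is empty. This path is low, because the low paths form a closed set that is stable under joins.

The high paths above $z^-$ form a nonempty compact set that is stable under meets, so they have a least element $z^+$. An equilibrium path in $[z^-,z^+]$ exists and is high, so it equals $z^+$. Every family thus has a least upper bound among equilibrium paths, and these form a complete lattice.

In particular, the least equilibrium path is the least high path. Symmetrically, the greatest equilibrium path is the greatest low path. A newcomer who never buys contributes a nonpositive vector to $E$. Her entry enlarges the set of high paths and shrinks the set of low paths, so both extreme equilibria weakly fall. ∎

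### Proof of Proposition 2

Let $\xi=\varepsilon/(TQ^2)$. Subtract $\frac\xi2(\|s_n\|^2+\|d_n\|^2)$ from each relaxed objective, where $s_n$ and $d_n$ are the vectors of sales and purchases. The optimal $(s_n,d_n)$ is now unique, and it never buys and sells in the same session when $r\le c$. Its true payoff is within $\xi TX_n^2/2\le\varepsilon$ of optimal.

The regularized value is the Moreau envelope

$$
\min_{P'}\Big\{\Pi_n(P')+\frac{\|P-P'\|^2}{2\xi}\Big\}.
$$

It is submodular by the argument of Lemma 1, and its gradient $(s_n,-d_n)$ is $1/\xi$-Lipschitz.

Let $E(z)$ be computed from these plans. By submodularity and Axiom 3, $E_t$ is nondecreasing in $z_\tau$ for $\tau\ne t$. In $z_t$ it is Lipschitz with constant $M=Q+2NL/\xi$. Moreover, $-z_tQ\le E_t\le(1-z_t)Q$. Hence $z\mapsto z+E(z)/M$ is a monotone self-map of $[0,1]^T$.

Round its values down to multiples of $h=1/\lceil M/\varepsilon\rceil$. This gives a monotone self-map of the grid of mesh $h$. Any fixed point has $0\le E_t<Mh\le\varepsilon$, and so yields an ε-equilibrium.

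Iteration from $\mathbf0$ reaches a fixed point after at most $T/h$ increases. Each step solves $N$ convex quadratic programs, which can be done exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1980). ∎

### Proof of Proposition 3

Let $\pi_t=\underline\lambda_t$ if $z_t<1/2$, and $\pi_t=\overline\lambda_t$ otherwise. Surplus-sensitivity implies $\underline\lambda_t<\rho_t<\overline\lambda_t$.

**Part (a).** We show that every equilibrium plan $x_n$ maximizes $\pi\cdot x_n$. Otherwise, Lemma 2 gives a feasible reallocation from some $t$ to some $\tau$ with $\pi_\tau>\pi_t$. It earns at least $r_\tau-c_t$ per unit, so it suffices to show that $r_\tau>c_t$.

If the two sessions have the same triple, then $z_t<1/2\le z_\tau$. Hence $c_t<\rho\le r_\tau$.

If their bands are disjoint, then $\pi_\tau>\pi_t$ forces

$$
c_t\le\overline\lambda_t\le\underline\lambda_\tau\le r_\tau .
$$

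Equality throughout would give $c_t>\rho_t$ and $r_\tau<\rho_\tau$. Then $z_t>1/2>z_\tau$ and $\pi_t=\pi_\tau$, a contradiction.

Every feasible profile $x'$ therefore satisfies

$$
W(x')\le\sum_n\pi\cdot x'_n\le\sum_n\pi\cdot x_n=W(x).
$$

The first inequality holds because $\pi_t\in[\underline\lambda_t,\overline\lambda_t]$. The final equality holds because $E=0$.

**Part (b).** Take two sessions with overlapping bands and different triples. We label them $t,\tau$ and choose $z_t,z_\tau\in(0,1)\setminus\{1/2\}$ so that

$$
\pi_t<\pi_\tau\qquad\text{and}\qquad c_t(z_t)>r_\tau(z_\tau).
$$

- If the balanced prices differ, let $\rho_t>\rho_\tau$. Take $z_t$ just below $1/2$ and $z_\tau$ just above. Overlap gives $\underline\lambda_t<\overline\lambda_\tau$.
- If they agree and $\overline\lambda_t<\overline\lambda_\tau$, take $z_t=3/4$, so that $c_t>\rho$ by (1). Take $z_\tau$ just above $1/2$.
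- If they agree and $\underline\lambda_t<\underline\lambda_\tau$, take $z_\tau=1/4$, so that $r_\tau<\rho$. Take $z_t$ just below $1/2$.

Let an inflexible seller and an inflexible buyer create these scarcities. Add a link of size $K$ with a buying port in $t$ and a selling port in $\tau$. It can carry any amount in $[0,2K]$ from $t$ to $\tau$.

For small $K$, both displayed inequalities hold whatever the link does. It therefore carries nothing in any equilibrium, although carrying $2K$ would raise $W$ by $2K(\pi_\tau-\pi_t)$. ∎

### Proof of Proposition 4

**A threshold property.** For any number $p$, an optimal plan of a closed prosumer minimizes

$$
\sum_{t:\,r_t<p}x_t^+-\sum_{t:\,c_t<p}x_t^- .
\tag{4}
$$

Indeed, (4) is separable, and it is convex because $r\le c$. If the plan did not minimize it, Lemma 2 would give a reallocation that withdraws energy at a marginal price below $p$ and delivers it at a marginal price of at least $p$. That reallocation would be profitable.

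Let $z\le z'$ be the extreme equilibrium paths of Proposition 1, with aggregates $(s,d)$ and $(s',d')$. Apply the threshold property at each equilibrium, comparing with the plans of the other, and add the two inequalities. This gives

$$
\sum_{t:\ r(z_t)<p\le r(z'_t)}(s_t-s'_t)\ \le\sum_{t:\ c(z_t)<p\le c(z'_t)}(d_t-d'_t).
\tag{5}
$$

For $\zeta\in(0,1)$, let $\mathcal T(\zeta)=\{t:z_t<\zeta\le z'_t\}$. Let $S(\zeta)$ and $D(\zeta)$ be the sums of $s_t-s'_t$ and $d_t-d'_t$ over $\mathcal T(\zeta)$. For $t\in\mathcal T(\zeta)$,

$$
\zeta s_t-(1-\zeta)d_t=(\zeta-z_t)(s_t+d_t)>0,
$$

while the corresponding primed expression is nonpositive. Therefore

$$
D(\zeta)\le\frac{\zeta}{1-\zeta}\,S(\zeta),\qquad\text{strictly if }\mathcal T(\zeta)\ne\emptyset .
\tag{6}
$$

Taking $p=\rho$ in (5) gives $S(1/2)\le D(1/2)$. By (6), $\mathcal T(1/2)$ is empty.

**The surplus side.** Suppose that $\mathcal T(\zeta_0)\neq\emptyset$ for some $\zeta_0\in(0,1/2)$. Define a sequence by $r(\zeta_j)=c(\zeta_{j-1})$, forward for all $j>0$ and backward for as long as $r(\zeta_j)>c(0)$. Since $r<c<\rho$ on $(0,1/2)$, the sequence is increasing and tends to $1/2$.

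Write $D_j=D(\zeta_j)$ and $v_j=\zeta_j/(1-\zeta_j)<1$. Combining (6) with (5) at $p=r(\zeta_j)$ gives

$$
D_j\le v_jD_{j-1},\qquad\text{strictly for }j=0.
$$

If the backward sequence stops at $j$, the right side of (5) is an empty sum, and we set $D_{j-1}=0$. If it never stops, the $D_j$ are bounded and $v_j\le v_0<1$ for $j\le0$. In either case, iterating backward gives $D_{-1}\le0$.

Hence $D_j<0$ for all $j\ge0$, so each such $\mathcal T(\zeta_j)$ is nonempty. Some session belongs to infinitely many of these sets. It then belongs to $\mathcal T(1/2)$, a contradiction.

Thus $z_t=z'_t$ whenever $z_t<1/2$. Now negate netputs and prices, replace scarcity by $1-z$, and interchange the two equilibria. The same argument shows that $z_t=z'_t$ whenever $z'_t>1/2$. Since $z\le z'$, these two statements give $z=z'$. ∎

### Proof of Proposition 5

An instance of **Pure-Circuit** has $m$ variables, each the output of exactly one gate. A solution assigns values in $\{0,1,\bot\}$ subject to two kinds of constraint.

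- A NOR gate has two inputs and one output. The output is $0$ if some input is $1$, and it is $1$ if both inputs are $0$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022). We may assume that $m$ is large. Constants below depend only on the curve and on $\gamma$, and $o(1)$ terms vanish uniformly as $m\to\infty$.

We give each session a **color**: $0$ for the first day, and $1$ or $2$ for the second day under the two outcomes. Set $w_0=-1$ and $w_1=w_2=\gamma/2$. A link with one port of each color, facing prices $p_0,p_1,p_2$ at those ports, has payoff

$$
k\,(w_0p_0+w_1p_1+w_2p_2)+\text{a term independent of }k,\qquad k\in[-K,K].
\tag{7}
$$

**Step 1: An operating point.** In surplus, write prices as functions of $v=z/(1-z)$. Let $L>0$ be a Lipschitz constant of $c$ in this variable. By (1), the spread is $\sigma(v)=c(v)-r(v)=(1-v)(c(v)-\underline\lambda)$. For $v<v'$,

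$$
\sigma(v)-\sigma(v')\ge(v'-v)\big[c(v)-\underline\lambda-(1-v')L\big].
$$

Fix a rational $\mu\in(0,\rho-\underline\lambda)$. The bracket is at least $\mu$ on some interval $[v_*,1]$ with $v_*<1$. On that interval, with $g=1+\mu/L$,

$$
r(v')-r(v)\ \ge\ c(v')-c(v)+\mu(v'-v)\ \ge\ \max\big\{g\,(c(v')-c(v)),\ \mu(v'-v)\big\}.
\tag{8}
$$

For a rational $\bar v\in(v_*,1)$, put $\bar r=r(\bar v)$ and $\bar c=c(\bar v)$. For each ordering $(i,j,l)$ of the colors, consider the solution $p$ of

$$
w_i\bar r+w_j\bar c+w_lp=0 .
$$

As $\bar v\to1$, it tends to $\gamma\rho$ if $l=0$, and to $(2/\gamma-1)\rho$ otherwise. By (2), both limits lie in the tariff band. Fix $\bar v$ so that all six solutions lie in the band.

Finally, fix a rational $q\in(1,1/\bar v)$ and set

$$
\beta=1-q\bar v,\qquad \kappa=\frac{\gamma\mu\beta}{4},\qquad g'=\frac{1+g}{2},\qquad \eta=\frac{(g-g')\kappa}{2g}.
$$

These constants are positive, $g'>1$, and $g(u-\eta)\ge g'u$ for all $u\ge\kappa/2$.

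**Step 2: The community.** Let $V=m^4$ and $\varepsilon=V^{-2}$. Let $\ell$ be the least integer with $q^\ell\ge2m$.

For each variable, create a chain of $\ell$ or $\ell+1$ sessions, which we call **amplifiers**. The length is odd for the output of a NOR gate and even for an output of a PURIFY gate. The last amplifier has color $0$. The others alternate between colors $1$ and $2$.

Place a link from each amplifier to the next one in its chain. For each gate, also place a link from the last amplifier of each input to the first amplifier of each output. A link from $j$ to $t$ has three ports:

- the selling port of $j$;
- the buying port of $t$;
- a port in a new **reference session** of the remaining color.

A link into position $i$ of a chain has size $q^i$. All sizes lie between $1$ and $O(m)$. At most $2m$ links enter first positions. Hence, if the incoming links of an amplifier have size $K$, its outgoing links have total size at most $qK$.

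Each link has an **offset** $b$. The offsets are $+\kappa/2$ and $-\kappa/2$ for the two links into the output chains of a PURIFY gate, and zero for all other links.

Pad the three colors with extra sessions to a common length $T$, and order each color arbitrarily. There are $O(m\log m)$ links, which contribute $O(m^2\log m)=o(V)$ to the volume of any session. We add one inflexible seller and one inflexible buyer, who bring the totals to the following values when every link chooses $k=0$.

*Amplifiers.* Write $w_t$ for the weight of the color of $t$, and $\chi_t\in\{-1,1\}$ for its sign. If $t$ has $I\in\{1,2\}$ incoming links of size $K$, the totals are $s_t=V$ and $d_t=\bar vV-\chi_t(I-1)K$. A link's choice $k$ changes its netput at a port in $t$ by $\chi_tk$. For arbitrary choices we therefore have

$$
\chi_t(d_t-\bar vs_t)=-\sum_{\text{incoming}}k-(I-1)K-\bar v\sum_{\text{outgoing}}k .
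\tag{9}
$$

*Reference sessions.* Consider a link from $j$ to $t$ whose reference session has color $l$. Define the target price $p$ by

$$
w_j\bar r+w_t\bar c+w_lp=b/V .
$$

For large $m$, all targets lie in a fixed compact subset of the tariff band. By (1), $r$ runs from $\underline\lambda$ to $\rho$ on $[0,1/2]$, and $c$ runs from $\rho$ to $\overline\lambda$ on $[1/2,1]$.

A search over a grid of polynomial size therefore finds a rational $z$, bounded away from $0$ and $1$, at which one of the two prices is within $O(V^{-2})$ of $p$. Use that side as the link's port, and set the totals to $s=(1-z)V^3$ and $d=zV^3$.

The construction takes polynomial time, and all parameters are polynomially bounded.

**Step 3: Signals.** Fix an ε-equilibrium. For each amplifier $t$, let $v_t=z_t/(1-z_t)$ and define

$$
Y_t=\chi_tV(v_t-\bar v),\qquad R_t=w_tV(r_t-\bar r),\qquad C_t=w_tV(c_t-\bar c).
$$

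Link choices move $s_t$ and $d_t$ by $O(m)$, and $|E_t|\le V^{-2}$. Hence $v_t=\bar v+O(m/V)\in[v_*,1]$, and

$$
Y_t=\chi_t(d_t-\bar vs_t)+o(1).
\tag{10}
$$

By monotonicity, $R_t$ and $C_t$ weakly share the sign of $Y_t$. By (8) and $|w_t|\ge\gamma/2$,

$$
|R_t|\ge\max\Big\{g|C_t|,\ \frac{\gamma\mu}{2}|Y_t|\Big\}.
\tag{11}
$$

Each reference price is within $O(V^{-2})$ of its target. For a link from $j$ to $t$, the coefficient of $k$ in (7) is therefore $(R_j+b+C_t+o(1))/V$. The link forgoes at most $V^{-2}$, so

$$
\begin{aligned}
R_j+b+C_t\ge\eta&\ \Longrightarrow\ k=K-o(1),\\
R_j+b+C_t\le-\eta&\ \Longrightarrow\ k=-K+o(1).
\end{aligned}
\tag{12}
$$

**Step 4: Each amplifier inverts and magnifies.** Let $J_t$ be the maximum of $R_j+b$ over the links into $t$.

*Claim. If $|J_t|\ge\kappa/2$, then $R_t$ has the sign opposite to $J_t$, and $|R_t|\ge\min\{\kappa,\ g'|J_t|\}$.*

Suppose first that $J_t\ge\kappa/2$. If $C_t\le-(J_t-\eta)$, then (11) gives $R_t\le-g(J_t-\eta)\le-g'J_t$.

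Otherwise, by (12), a link attaining the maximum has $k=K-o(1)$. Any other incoming link has $k\ge-K$. Equations (9) and (10) then give

$$
Y_t\le-K+\bar vqK+o(1)\le-\beta+o(1).
$$

By (11), $R_t\le-\kappa$.

Suppose next that $J_t\le-\kappa/2$. If $C_t\ge|J_t|-\eta$, then (11) gives $R_t\ge g'|J_t|$.

Otherwise, by (12), every incoming link has $k=-K+o(1)$. Equations (9) and (10) give $Y_t\ge\beta-o(1)$, and so $R_t\ge\kappa$. This proves the claim.

For large $m$ we have $(g')^\ell\ge2$. Suppose that $|J|\ge\kappa/2$ at the first amplifier of a chain. Applying the claim along the chain shows that $|R|\ge\kappa$ at the last amplifier. The sign of this $R$ equals that of $J$ if the chain has even length, and is opposite if the chain has odd length.

**Step 5: Decoding.** Read $R$ at the last amplifier of each variable. Assign the value $1$ if $R\ge\kappa$, the value $0$ if $R\le-\kappa$, and $\bot$ otherwise.

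At a NOR gate, an input equal to $1$ gives $J\ge\kappa$, and two inputs equal to $0$ give $J\le-\kappa$. The output chain has odd length, so the output is $0$ in the first case and $1$ in the second.

At a PURIFY gate with input signal $R$, the two chains receive $R+\kappa/2$ and $R-\kappa/2$. At least one of these has absolute value at least $\kappa/2$, so at least one output lies in $\{0,1\}$. If $|R|\ge\kappa$, both have absolute value at least $\kappa/2$ and share the sign of $R$. The chains have even length, so both outputs equal the input.

The curve may only be computable approximately, so we check that decoding tolerates an error. Replacing $\eta$ by $\eta/2$, the claim holds whenever $|J_t|\ge\kappa/4$, and $(g')^\ell\ge4$ for large $m$. Compute each final $R$ to within $\kappa/8$, and use the thresholds $\pm7\kappa/8$. Every signal with $|R|\ge\kappa$ is then read as a bit, and every signal read as a bit has $|R|\ge3\kappa/4$. The two gate arguments apply with these margins.

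Every ε-equilibrium thus yields a solution of the Pure-Circuit instance in polynomial time. ∎
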